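# On the Worst-Case Tail of the Supremum of Multiple Stochastic Integrals with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the standardized empirical measure of $n$ i.i.d. random variables, and let $f$ be a function of $s$ variables with $|f|\le1$. Let $M_n(f)$ be the supremum of the $s$-fold integrals of $f$ over products of $d$-parameter orthants, maximized also over the sample sizes up to $n$. For each $h_0<2$ we prove that
$$P(M_n(f)\ge y^s)\le \frac{C^{sd}}{1+y}\,e^{-nL(y/\sqrt n)},\qquad 0\le y\le h_0\sqrt n,$$
where $C=C(h_0)$ and $L$ is Vajda's optimal function in Pinsker's inequality. For a non-atomic distribution and every $n$ and $y$ in this range, some $f$ attains this bound up to a factor independent of $n$ and $y$. It follows that the best constant in the exponent of the inequality of Major and Rejtő is $1/2$ for every $s$. For kernels vanishing on the diagonals we also extend Major's multivariate Bernstein inequality to the supremum $M_n(f)$.

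*Key words and phrases.* Multiple stochastic integrals, empirical measure, maximal inequality, large deviations.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent random variables with a common distribution $\mu$ on a measurable space $(X,\mathcal X)$. Put
$$\bar\mu_n=\frac1n\sum_{i=1}^n\delta_{\xi_i},\qquad \mu_n=\sqrt n\,(\bar\mu_n-\mu).$$
We study integrals of a bounded function with respect to the product measure $\mu_n^s$. Such integrals are the error terms in expansions of non-parametric estimators, such as the product limit estimator. A uniform bound on the error requires a supremum over the domain of integration. Our starting point is the following theorem of Major and Rejtő [mr], proved for the uniform distribution in [m1].

**Theorem A.** *Let $X$ be a separable metric space, and let $X_t$, $0\le t\le1$, be increasing measurable sets with $X_0=\emptyset$, $X_1=X$, $\mu(X_t)=t$. Suppose that $f$ is measurable, $|f|\le1$, and $f$ vanishes on the diagonals, i.e. whenever two of its arguments agree. Then, with constants depending only on $s$,*
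$$P\left(\sup_{0\le t\le1}\left|\int_{X_t\times X^{s-1}}f\,d\mu_n^s\right|\ge x\right)\le C_s\exp\{-\alpha_sx^{2/s}\},\qquad x>0. \tag{1.1}$$

Later work has refined this estimate in several directions. Major [m2] took the $L_2$-norm $\sigma$ of $f$ into account. In [m3] he treated suprema over $L_2$-dense classes of kernels, at levels with $(x/\sigma)^{2/s}\ge\text{const.}\log(2/\sigma)$. Related bounds for degenerate $U$-statistics and $U$-processes are given in [ag], [glz], [ad], and recently in [my]. None of these estimates identifies the best constant in the exponent.

The result closest to ours is Major's Bernstein inequality [m4] for a single degenerate $U$-statistic. Its constant tends to the Gaussian value $1/2$ when $x=o(n^{s/2}\sigma^{s+1})$. It contains no supremum, and its correction term in the exponent may be unbounded.

Here we determine the worst possible tail of the supremum up to a constant factor in the probability itself. We also enlarge the supremum. Fix measurable functions $\tau_1,\dots,\tau_d\colon X\to\mathbb R$ and define the orthants
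$$X_t=\{u\colon \tau_j(u)\le t_j,\ 1\le j\le d\},\qquad t\in\mathbb R^d.$$
For $\mathbf t=(t^1,\dots,t^k)\in(\mathbb R^d)^k$ write $X_{\mathbf t}=X_{t^1}\times\dots\times X_{t^k}$. Given a bounded measurable $f$ on $X^s$, put
$$M_n(f)=\max_{1\le l\le n}\left(\frac ln\right)^{s/2}\sup_{\mathbf t\in(\mathbb R^d)^s}\left|\int_{X_{\mathbf t}}f\,d\mu_l^s\right|.$$
By right continuity the supremum may be taken over rational points. Our rate function is
$$L(h)=\sup_{\lambda>0}\{\lambda h-\psi(\lambda)\},\qquad \psi(\lambda)=\log\frac{\sinh\lambda}{\lambda}+\lambda\coth\lambda-1,\qquad 0\le h<2.$$
It is the smallest relative entropy of two probability measures at $L_1$-distance $h$, see [fht]. It satisfies $L(h)\ge h^2/2$ and $L(h)=h^2/2+h^4/36+O(h^6)$.

**Theorem 1.** *For every $0<h_0<2$ there is a constant $C=C(h_0)$ such that for all $n,s,d\ge1$, all $\mu$ and $\tau_1,\dots,\tau_d$, and all measurable $f$ with $|f|\le1$,*
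$$P(M_n(f)\ge y^s)\le\frac{C^{sd}}{1+y}\exp\left\{-nL\left(\frac y{\sqrt n}\right)\right\},\qquad 0\le y\le h_0\sqrt n. \tag{1.2}$$

No condition is imposed on the diagonals. Since $M_n(f)\le(2\sqrt n)^s$, the restriction on $y$ excludes only a neighbourhood of the largest possible value. The next estimate has no such restriction. Throughout, $\zeta$ is a standard normal random variable.

**Corollary.** *There is an absolute constant $C$ such that, for all $n,s,d$ and all measurable $f$ with $|f|\le1$,*
$$P(M_n(f)\ge x)\le C^{sd}\,P(|\zeta|^s\ge x)\le C^{sd}\exp\{-x^{2/s}/2\},\qquad x>0. \tag{1.3}$$

The following theorem shows that (1.2) has the right order, even without the supremum.

**Theorem 2.** *Let $\mu$ be a non-atomic probability measure on a separable metric space, and let $0<h_0<2$.*

*(i) For all $n,s\ge1$ and $0\le y\le h_0\sqrt n$ there is an $f$ with $|f|\le1$ such that, with $c=c(h_0)>0$,*
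$$P\left(\left|\int f\,d\mu_n^s\right|\ge y^s\right)\ge\frac c{1+y}\exp\left\{-nL\left(\frac y{\sqrt n}\right)\right\}. \tag{1.4}$$

*(ii) If $n\ge n_0(s,h_0)$, then $f$ can be chosen to vanish on the diagonals, with $c=c(s,h_0)>0$.*

*(iii) For even $s$, the factor $C^{sd}$ in (1.2) cannot be replaced by a number smaller than $e^{s/(2e)}$.*

When the $L_2$-norm of the kernel is small, we have a further estimate.

**Theorem 3.** *Let $f$ be measurable and vanish on the diagonals, with $|f|\le1$ and $\int f^2d\mu^s\le\sigma^2$, $0<\sigma\le1$. With an absolute constant $C$, for all $n,s,d\ge1$ and $y>0$,*
$$P\left(M_n(f)\ge y^s\Big(\sigma+\frac{Csy}{\sqrt n}\Big)\right)\le C^{sd}P(|\zeta|\ge y). \tag{1.5}$$
*Consequently, for all $x>0$,*
$$P(M_n(f)\ge x)\le C^{sd}\exp\left\{-\frac{(x/\sigma)^{2/s}}{2\big(1+2C(xn^{-s/2}\sigma^{-s-1})^{1/s}\big)}\right\}. \tag{1.6}$$

*Remark 1.* In the setting of Theorem A take $d=1$ and $\tau(u)=\inf\{t\colon u\in X_t\}$. Then $\tau$ is uniformly distributed, and the sets of that theorem lie between $\{\tau<t\}$ and $\{\tau\le t\}$. Almost surely the values $\tau(\xi_i)$ are distinct. Each set then agrees with one of these two, up to a $(\mu+\bar\mu_n)$-null set. So the supremum in (1.1) is at most $M_n(f)$, and (1.1) holds with $\alpha_s=1/2$ and $C_s=C^s$. Theorem 2(ii), with $n\to\infty$ and then $y\to\infty$, shows that no larger $\alpha_s$ is possible.

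*Remark 2.* Inequality (1.6) has the form of the inequality in [m4], and it contains that result. To see this, pass to $X\times[0,1]$ and set a canonical kernel equal to zero where two of the new coordinates agree. Its integral is then the normalized $U$-statistic. The logarithmic restriction of [m3] is not needed for our supremum. On the other hand, [m3] and [my] cover more general classes of kernels, and [glz] and [ad] use finer norms of the kernel. We do not compute $C$, nor do we claim that the dependence on $d$ is optimal.

The proof uses several known devices:

- Hoeffding's averaging over blocks [h], which plays the role of Gaussian decoupling with the factor $s^{s/2}$ (cf. [kw]);
- tensorization of operator bounds, as in Bonami's work [b];
- Cairoli's iteration of Doob's inequality [c];
- exponential tilting, which produces the factor $1/y$ for sums ([br], [t]).

The main new step is a maximal inequality for $s=1$ in the $L_p$ and weak $L_p$ norms, which loses only a factor $1+O(d/p)$. It is accurate enough to be applied in every coordinate. Section 2 contains this inequality and the other lemmas. The theorems are proved in Section 3.

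## 2. Some auxiliary lemmas

The letters $C,c$ denote positive constants which may change from line to line. They may depend on $h_0$ where this parameter occurs, and are otherwise absolute. We write $\nu(g)=\int g\,d\nu$. Norms of functions refer to powers of $\mu$, and norms of random variables refer to $P$. For vectors, $|\cdot|$ is the maximum norm.

We shall bound a norm of $M_n(f)$ that depends only on its distribution and respects increasing limits. Hence we may let each $t^i$ range over a finite grid $T=T_1\times\dots\times T_d$.

We may also assume that each $\tau_j$ has a continuous distribution. Indeed, pass to $X\times(0,1)$ with the product of $\mu$ and Lebesgue measure, let $f$ ignore the new coordinates, and replace $\tau_j$ by
$$(u,x)\mapsto\#\{r\in T_j\colon r<\tau_j(u)\}+x.$$
The sets $X_t$, $t\in T$, remain orthants, and the integrals do not change. Finally, we add the point $+\infty$ to each $T_j$.

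Differentiation shows that
$$\psi(\lambda)=\max_{|b|\le1}\{\log(\cosh\lambda+b\sinh\lambda)-b\lambda\}. \tag{2.1}$$
The maximum is attained at $b(\lambda)=1/\lambda-\coth\lambda\in(-1,0)$, and $\psi'(\lambda)=\lambda(1-b(\lambda)^2)$. Thus $\psi$ is convex, and $\psi'$ increases from $0$ to $2$. If $0<h\le h_0$ and $\psi'(\lambda)=h$, then
$$h\le\lambda\le Ch,\qquad c\lambda^2\le\psi(\lambda)\le\lambda^2/2,\qquad L(h)=\lambda h-\psi(\lambda). \tag{2.2}$$
Moreover, $L(h)\to\infty$ as $h\to2$, because $2\lambda-\psi(\lambda)\to\infty$.

Let $p\ge4$ be a real number. For a random vector $Y$ we use the weak $L_p$ norm
$$\|Y\|_*=\sup\left\{\frac{E(|Y|Z)}{(EZ)^{1-1/p}}\colon 0\le Z\le1,\ EZ>0\right\}.$$
Conditioning $Z$ on $|Y|$ shows that it depends only on the distribution of $|Y|$. Its standard properties are collected below.

**Lemma 1.**

*(a) $\sup_{x>0} x^pP(|Y|\ge x)\le\|Y\|_*^p\le4\sup_{x>0}x^pP(|Y|\ge x)$, and $\|Y\|_*\le\|Y\|_p$.*

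*(b) Conditional expectation does not increase $\|\cdot\|_*$.*

*(c) If $U,V$ are independent, then $\|\phi(U,V)\|_*^p\le\int\|\phi(u,V)\|_*^p\,P(U\in du)$.*

*(d) $\|\max_j|Y_j|\|_*^p\le\sum_j\|Y_j\|_*^p$.*

*(e) If $Y_1,\dots,Y_r$ is a martingale, then $\|\max_j|Y_j|\|_*^p\le4\|Y_r\|_*^p$.*

*Proof.* The first inequality in (a) follows by taking $Z=1_{\{|Y|\ge x\}}$. If $P(|Y|\ge x)\le x^{-p}$ for all $x$, then
$$E(|Y|Z)\le\int_0^\infty\min(EZ,x^{-p})\,dx=\frac p{p-1}(EZ)^{1-1/p},$$
and $(p/(p-1))^p\le4$. The last assertion of (a) is Hölder's inequality.

For (b), move the conditional expectation onto $Z$. For (c), condition on $U$ and apply Hölder's inequality. For (d), split $Z$ according to the first index attaining the maximum, and apply Hölder's inequality to the sum. For (e), let $A=\{\max_j|Y_j|\ge x\}$. Doob's inequality gives $xP(A)\le E|Y_r|1_A\le\|Y_r\|_*P(A)^{1-1/p}$, and (a) applies. ∎

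**Lemma 2.** *Let $S$ be a sum of i.i.d. centered random variables bounded in absolute value by $B/\lambda$. Suppose that $Ee^{\pm\lambda S}\le e^\Gamma$ with $\Gamma>0$. Then*
$$\|S\|_p^p\le2\Big(\frac p{e\lambda}\Big)^pe^\Gamma,\qquad \|S\|_*^p\le\frac{C_B}{\sqrt\Gamma}\Big(\frac p{e\lambda}\Big)^pe^\Gamma,$$
*where $C_B$ depends only on $B$.*

*Proof.* We have $x^p\le(p/(e\lambda))^pe^{\lambda x}$ for $x\ge0$, which gives the first bound. By Lemma 1(a), the second follows if we prove
$$P(S\ge x)\le C_B\Gamma^{-1/2}e^{\Gamma-\lambda x},$$
since the same argument applies to $-S$.

Put $V=\lambda^2ES^2$. If $V\le e^{-B}\Gamma$, then Taylor's formula gives
$$Ee^{\lambda S}\le e^{e^BV/2}\le e^{\Gamma/2}\le\Gamma^{-1/2}e^\Gamma,$$
and Markov's inequality suffices.

Otherwise let $d\tilde P=e^{\lambda S}dP/Ee^{\lambda S}$. Under $\tilde P$ the summands are still i.i.d., and $\lambda S$ has variance at least $e^{-2B}V$. By the Berry–Esseen theorem, the distribution function of $\lambda S$ under $\tilde P$ is within $C_BV^{-1/2}$ of the normal one with the same mean and variance. So every interval of length one has probability at most $C_B\Gamma^{-1/2}$. Therefore
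$$P(S\ge x)\le e^{\Gamma-\lambda x}\sum_{j\ge0}e^{-j}\tilde P(j\le\lambda S-\lambda x<j+1)\le C_B\Gamma^{-1/2}e^{\Gamma-\lambda x}.\qquad∎$$

**Lemma 3.** *Let $H_1,\dots,H_m$ be i.i.d., $q=P(H_1\ne0)$, and $S=\sum(H_i-EH_i)$. Then*
$$\|S\|_p\le2\big(me^{mq2^p}\big)^{1/p}\|H_1\|_p. \tag{2.3}$$
*If $q\le4^{-p}$, $\|H_1\|_p\le2$ and $m\ge cp$, then $\|S\|_p\le C\sqrt{m/p}$, with $C$ depending only on $c$.*

*Proof.* If $N$ terms are non-zero, then $(\sum|H_i|)^p\le N^{p-1}\sum|H_i|^p$. Let $N'$ count the non-zero terms among $H_2,\dots,H_m$. Since $(1+N')^{p-1}\le2^{pN'}$,
$$E\Big(\sum|H_i|\Big)^p\le mE|H_1|^p\,E2^{pN'}\le mE|H_1|^pe^{mq2^p}.$$
This gives (2.3). It also gives the second assertion for $m\le2^p$, because $m^{1/p-1/2}\le(cp)^{1/p-1/2}\le Cp^{-1/2}$.

For $m>2^p$ use Rosenthal's inequality in the form
$$\|S\|_p\le Cp\big(\sqrt m\|H_1\|_2+m^{1/p}\|H_1\|_p\big),$$
see [jsz]. Here $\|H_1\|_2\le2q^{1/2-1/p}\le8\cdot2^{-p}$ and $m^{1/p-1/2}\le2\cdot2^{-p/2}$. Hence $\|S\|_p\le Cp2^{-p/2}\sqrt m\le C\sqrt{m/p}$. ∎

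To use a maximal inequality in several coordinates, we need it for random vector-valued integrands.

**Definition of dominating families.** *A finite family of random signed measures $\nu_w$ on $X$* dominates $\mu_m$ with constant $K$ *if*
$$\Big\|\max_{t\in T}|\mu_m(F1_{X_t})|\Big\|_*^p\le K\sum_w\|\nu_w(F)\|_*^p$$
*for every $N$ and every jointly measurable random function $F\colon X\to\mathbb R^N$ which is independent of these measures and bounded by a random variable in $L_p$.*

We now construct such a family. First we cover the orthants by small brackets.

Put $B_0=X$. Given $B_{j-1}$, cut it according to the values of $\tau_j$, from the top downwards, into slabs of the form $B_{j-1}\cap\{a<\tau_j\le a'\}$. All slabs have measure $1/p$, except the last, whose measure lies in $(0,1/p]$. Choose one slab $V_j$. Let $w_j$ be the number of slabs above it, and obtain $B_j$ by removing these $w_j$ slabs from $B_{j-1}$.

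Fix a set $V_0$ of measure $1/p$. For each possible $w=(w_1,\dots,w_d)$ put
$$W_w=V_0\cup V_1\cup\dots\cup V_d,\qquad A_w=B_d\setminus W_w.$$
With the notation $|w|=\sum w_j$ for these indices, we have
$$\frac1p\le\mu(W_w)\le\frac{d+1}p,\qquad \mu(A_w)\le1-\frac{|w|}p,\qquad |w|<p. \tag{2.4}$$
Every $t\in T$ satisfies
$$A_w\subset X_t\subset A_w\cup W_w \tag{2.5}$$
for some $w$: at step $j$, choose the slab with $a<t_j\le a'$.

Fix $w$ and write $A=A_w$, $W=W_w$, $\chi_i=1_W(\xi_i)$. Let $\varepsilon_0,\varepsilon_1,\dots$ be symmetric random signs, and let $\eta_0,\eta_1,\dots$ have distribution $\mu(\cdot\,|W)$. All of these are independent of each other and of the sample. Define
$$\nu_w(g)=\mu_m(g1_A)+\frac2{\sqrt m}\sum_{i=1}^m\varepsilon_i\chi_ig(\xi_i)+\varepsilon_0\,\mu_m(W)\,g(\eta_0). \tag{2.6}$$

**Lemma 4.** *The family (2.6) dominates $\mu_m$ with constant $2\cdot4^d$.*

*Proof.* By Lemma 1(d) it is enough to treat, for a fixed $w$, those $t$ which satisfy (2.5). Write $F_t=F1_{X_t}$ and
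$$R_t=\mu_m(F1_A)+\mu_m(W)F_t(\eta_0).$$
For these $t$, the vector $\mu_m(F_t)$ is the conditional expectation, given $F$ and the sample, of
$$R_t+m^{-1/2}\sum_{i=1}^m\chi_i\big(F_t(\xi_i)-F_t(\eta_i)\big).$$
By Lemma 1(b) it is enough to bound the maximum of this process.

When $\chi_i=1$, interchanging $\xi_i$ and $\eta_i$ preserves the joint distribution and leaves $R_t$ unchanged. We may therefore multiply the $i$-th summand by $\varepsilon_i$. The resulting process is the average of the two identically distributed processes
$$R_t+\frac2{\sqrt m}\sum\varepsilon_i\chi_iF_t(\xi_i)\qquad\text{and}\qquad R_t-\frac2{\sqrt m}\sum\varepsilon_i\chi_iF_t(\eta_i).$$
So it suffices to consider the first one.

On the event $\{\varepsilon_0=1\}$ this process equals
$$Y(t)=\mu_m(F1_A)+\frac2{\sqrt m}\sum\varepsilon_i\chi_iF_t(\xi_i)+\varepsilon_0\mu_m(W)F_t(\eta_0).$$
Using test variables $Z1_{\{\varepsilon_0=1\}}$, we see that passing to $Y$ costs at most a factor $2$ in $\|\cdot\|_*^p$.

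Now let $t$ range over all of $T$. Given everything except the signs, $Y(t)$ is a constant plus a sum of independent centered terms, each included exactly when its point belongs to $X_t$. Hence the vector $(Y(t_1,t'))_{t'}$ is a martingale in $t_1$, and similarly in the other coordinates. Apply Lemma 1(e) $d$ times, and note that $Y(\infty,\dots,\infty)=\nu_w(F)$. ∎

The factor $2$ in (2.6) acts only on a set of measure $O(d/p)$. This is why the exact rate survives in the next lemma.

**Lemma 5.** *Let $0<h\le h_0$, $\psi'(\lambda)=h$, and suppose that $p=m\lambda h\ge4$. Put $\kappa=\sqrt m\,h\,e^{-mL(h)/p}$. Then for every bounded measurable $g$,*
$$\|\nu_w(g)\|_p^p\le C^de^{-c|w|}\kappa^p\|g\|_p^p,\qquad \|\nu_w(g)\|_*^p\le p^{-1/2}C^de^{-c|w|}\kappa^p\|g\|_p^p. \tag{2.7}$$

*Proof.* By (2.2),
$$m\ge cp,\qquad p\le m\lambda^2\le Cp,\qquad m\psi(\lambda)\ge cp,\qquad \kappa\ge\sqrt m\,h/e\ge c\sqrt p.$$
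Assume $\|g\|_p\le1$, and condition on $\beta=\varepsilon_0g(\eta_0)$. Then $\sqrt m\,\nu_w(g)$ is the centered sum of the i.i.d. variables
$$g(\xi_i)1_A(\xi_i)+\chi_i\big(2\varepsilon_ig(\xi_i)+\beta\big),\qquad 1\le i\le m.$$
Divide $g$ and $\beta$ by $\rho=\max(1,|\beta|/4)$. By (2.4), $E\rho^p\le1+p4^{-p}\le2$. In view of Lemma 1(c), it is thus enough to prove the bounds for these sums with a fixed $|\beta|\le4$ and $\|g\|_p\le1$.

Write $g=g_0+g_1$, where $g_1=g1_{\{|g|>4\}}$. The summands contributed by $g_1$ have $L_p$-norm at most $2$, and are non-zero with probability at most $4^{-p}$. By Lemma 3, their contribution to $\nu_w(g)$ has $L_p$-norm at most $C/\sqrt p$.

The remaining summands are copies of
$$Y=g_0(\xi_1)1_A(\xi_1)+\chi_1\big(2\varepsilon_1g_0(\xi_1)+\beta\big),\qquad |Y|\le12.$$
Let $Y'$ be the point of $[-1,1]$ nearest to $g_0(\xi_1)1_A(\xi_1)$. Since $(x-1)_+\le x^p/p$ for $x\geq0$, (2.4) gives
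$$E|Y-Y'|\le\frac1p+12\mu(W)\le\frac{25d}p,\qquad E(1-Y'^2)\ge\frac{|w|}p.$$

Write $\Lambda(Y)=\log Ee^{\lambda(Y-EY)}$ and $Y_\theta=Y'+\theta(Y-Y')$. For $0\le\theta\le1$,
$$\frac{\partial}{\partial\theta}\Lambda(Y_\theta)=\lambda E\left[(Y-Y')\left(\frac{e^{\lambda Y_\theta}}{Ee^{\lambda Y_\theta}}-1\right)\right]\le\lambda(e^{24\lambda}-1)E|Y-Y'|\le\frac{C\lambda^2d}p.$$
For $|x|\le1$, convexity gives
$$e^{\lambda x}+\tfrac12\lambda^2e^{-\lambda}(1-x^2)\le\cosh\lambda+x\sinh\lambda.$$
Together with (2.1), this implies $\Lambda(Y')\le\psi(\lambda)-c\lambda^2|w|/p$. Hence
$$m\Lambda(Y)\le\Gamma:=m\psi(\lambda)+Cd-c|w|,$$
and the same holds for $-Y$. Since $|w|<p$, we may decrease $c$ so that $\Gamma\ge m\psi(\lambda)/2$. Then $\Gamma$ is at least a constant multiple of $p$.

Apply Lemma 2, and observe that
$$m^{-p/2}\Big(\frac p{e\lambda}\Big)^pe^{m\psi(\lambda)}=(\sqrt m\,h)^pe^{-mL(h)}=\kappa^p.$$
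This proves the bounds (2.7), with $\|g\|_p$ replaced by $1$, for the contribution of the variables $Y$. The $p$-th roots of both bounds are at least $c\sqrt p$. Adding the term $C/\sqrt p$ therefore multiplies these roots by at most $1+C/p$, and the bounds themselves by a constant. ∎

For Theorem 3 we dominate $\mu_m$ by a Poisson process.

**Lemma 6.** *Let $4\le p\le m$, $\lambda=\sqrt{p/m}$ and $\theta=9\lambda m^{1/p}$. There is a single random signed measure $\nu$ which dominates $\mu_m$ with constant $4^d$ and satisfies, for bounded measurable $g$,*
$$\max\big\{\|\nu(g)\|_p^p,\ \sqrt p\,\|\nu(g)\|_*^p\big\}\le C(p/e)^{p/2}\big(\|g\|_2+\theta\|g\|_p\big)^p. \tag{2.8}$$

*Proof.* Let $N$ be a Poisson variable with mean $m$, independent of the sequence $(\xi_i)$. Put
$$\Pi=\sum_{i\le N}\delta_{\xi_i}-m\mu,\qquad \rho=\frac{E\min(N,m)}m,\qquad \nu=\frac{\Pi}{\rho\sqrt m}.$$
Since $E(m-N)_+\le\sqrt m/2$, we have $1/\rho\le1+\lambda$.

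Write $\Pi=\sum_{i\le N}(\delta_{\xi_i}-\mu)+(N-m)\mu$. Given the events symmetric in $\xi_1,\dots,\xi_m$, the conditional expectation of $\delta_{\xi_i}-\mu$ is $\mu_m/\sqrt m$ for $i\le m$ and zero for $i>m$. Hence the conditional expectation of $\nu$ is $\mu_m$. The measure $\Pi$ has independent centered values on disjoint sets, so $\nu(F1_{X_t})$ is a vector martingale in each coordinate of $t$, as in Lemma 4. Domination follows from Lemma 1(b) and (e).

To prove (2.8), put $\beta=4\lambda m^{1/p}\|g\|_p$. We have
$$(1+\lambda)(\|g\|_2+\beta)\le\|g\|_2+\theta\|g\|_p.$$
So we may normalize $\|g\|_2+\beta=1$ and estimate $\Pi(g)/\sqrt m$.

The variable $\Pi(g)$ is the limit in distribution, as $R\to\infty$, of the centered sums of $\omega_ig(\xi_i)$, $i\le R$. Here the $\omega_i$ are independent Bernoulli variables with mean $m/R$, independent of the sample. By Fatou's lemma and Lemma 1(a), it is enough to estimate these sums uniformly in $R$.

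Write $g=g_0+g_1$, where $g_1=g1_{\{\lambda|g|>\beta\}}$. Then $\mu(g_1\ne0)\le4^{-p}/m$. By (2.3), the contribution of $g_1$ has $L_p$-norm at most
$$2(em)^{1/p}\|g\|_p\le\sqrt{m/p}.$$
The contribution $S$ of $g_0$ satisfies
$$\log Ee^{\pm\lambda S}\le m\int(e^{\pm\lambda g_0}-1\mp\lambda g_0)\,d\mu\le\frac p2e^\beta(1-\beta)^2\le\frac p2.$$
Apply Lemma 2 with $B=2$ and $\Gamma=p/2$, noting that $m^{-p/2}(p/(e\lambda))^pe^{p/2}=(p/e)^{p/2}$. The contribution of $g_1$ is absorbed as at the end of the previous proof. ∎

Our last lemma leads from one coordinate to several. Put $\pi_i=\delta_{\xi_i}-\mu$. For $J\subset\{1,\dots,n\}$ and a bounded measurable $g$ on $X^k$ define
$$U_J(g)=\max_{l\le n}\max_{\mathbf t\in T^k}\left|\sum\int_{X_{\mathbf t}}g\,d(\pi_{i_1}\times\dots\times\pi_{i_k})\right|,$$
where the sum is over distinct $i_1,\dots,i_k\in J\cap[1,l]$. For $k=0$ put $U_J(g)=|g|$.

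**Lemma 7.** *Let $k\ge1$, $|J|\ge km$, and let $(\nu_w)$ dominate $\mu_m$ with constant $K$. If $(\nu_w^{(1)}),\dots,(\nu_w^{(k)})$ are independent copies of this family, then*
$$\|U_J(g)\|_*^p\le4\Big(\frac n{\sqrt m}\Big)^{kp}K^k\sum_{w^1,\dots,w^k}\big\|(\nu^{(1)}_{w^1}\times\dots\times\nu^{(k)}_{w^k})(g)\big\|_*^p.$$

*Proof.* The sums, viewed as a vector indexed by $\mathbf t$, form a martingale in $l$. By Lemma 1(e) we may take $l=n$ at the cost of the factor $4$.

For disjoint subsets $J_1,\dots,J_k$ of $J$ of size $m$, consider the sum over $J_1\times\dots\times J_k$. Its average over all choices of these subsets is the full sum multiplied by
$$\frac{m^k}{|J|(|J|-1)\cdots(|J|-k+1)}\ge\Big(\frac mn\Big)^k.$$
Each such block sum is $m^{k/2}$ times an integral with respect to a product of $k$ independent copies of $\mu_m$. By the triangle inequality it remains to bound
$$\Big\|\max_{\mathbf t}\big|(\mu_m^{(1)}\times\dots\times\mu_m^{(k)})(g1_{X_{\mathbf t}})\big|\Big\|_*^p.$$
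Apply domination to the $k$ coordinates in turn. At each step, $F$ is the integral of $g$ over the other coordinates, and its components are indexed by the parameters $t^i$ not yet treated. This function is independent of the measure being replaced. ∎

## 3. Proof of the Theorems

We write $D_l=\pi_1+\dots+\pi_l=\sqrt l\,\mu_l$, so that
$$M_n(f)=n^{-s/2}\max_{l\le n}\max_{\mathbf t}|D_l^s(f1_{X_{\mathbf t}})|.$$

*Proof of Theorem 1.* Put $h=y/\sqrt n$. If $y^2<8s$, then $nL(h)\le Cy^2\le Cs$ by (2.2), and (1.2) is trivial for large $C$. Assume that $y^2\ge8s$. Then $n\ge2s$. Choose $\lambda$ with $\psi'(\lambda)=h$, and set
$$m=\lfloor n/s\rfloor,\qquad p=m\lambda h.$$
By (2.2),
$$4\le\frac{y^2}{2s}\le p\le\frac{Cy^2}s. \tag{3.1}$$

Let $|g|\le1$ on $X^k$, $k\ge1$. Use Lemma 1(c) and the second bound of (2.7) in one coordinate. Use Fubini's theorem and the first bound of (2.7) in the others. This gives
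$$\big\|(\nu^{(1)}_{w^1}\times\dots\times\nu^{(k)}_{w^k})(g)\big\|_*^p\le p^{-1/2}(C^d\kappa^p)^ke^{-c(|w^1|+\dots+|w^k|)}.$$
Since $\sum_we^{-c|w|}\le C^d$, Lemmas 4 and 7 yield, for $|J|\ge km$,
$$\|U_J(g)\|_*\le p^{-1/(2p)}(a\sqrt n)^k,\qquad a=C^{d/p}\,y\,e^{-mL(h)/p}\ge y/e. \tag{3.2}$$
For $k=0$ the same bound holds with an extra factor $2$.

Expand $D_l^s$ as a sum of products $\pi_{i_1}\times\dots\times\pi_{i_s}$. Group the terms by the partition of $\{1,\dots,s\}$ that records which indices are equal. Consider a partition with $k$ singletons and $r$ other blocks, the latter covering $j=s-k$ coordinates. Fix the indices of these $r$ blocks, which can be done in at most $n^r$ ways. Let $J$ be the set of the remaining indices. Then $|J|=n-r\ge km$.

The sum over the singleton indices is bounded, uniformly in $l$ and $\mathbf t$, by
$$\int U_J(f(\cdot,v))\,Q(dv).$$
Here $v$ denotes the $j$ other coordinates, and $Q$ is the product of the corresponding $j$ measures $\delta_{\xi_i}+\mu$. The measure $Q$ has mass $2^j$ and is independent of $(\xi_i)_{i\in J}$. By Lemma 1(c) and the triangle inequality, this integral has norm at most $2^j\sup_v\|U_J(f(\cdot,v))\|_*$.

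Let $b_j$ be the sum of $n^r$ over the partitions of a $j$-element set without singletons, where $r$ is the number of blocks. The exponential formula gives
$$\sum_{j\ge0}b_jz^j/j!=\exp\{n(e^z-1-z)\}.$$
Take $z=2s/(a\sqrt n)$. From (3.2) and $\binom sj\le s^j/j!$ we obtain
$$\|M_n(f)\|_*\le p^{-1/(2p)}a^s\Big(1+2\sum_{j\ge1}\frac{b_jz^j}{j!}\Big)\le p^{-1/(2p)}a^se^{2n(e^z-1-z)}.$$
Since $\sqrt n\ge y/2$, we have $z\le4es/y^2\le e/2$. Also $nz^2\le Cs^2/y^2\le Cs/p$ by (3.1). So the last exponential is at most $e^{Cs/p}$, and Lemma 1(a) gives
$$P(M_n(f)\ge y^s)\le p^{-1/2}C^{sd}e^{-smL(h)}.$$
Finally, $sm\ge n-s$, $L(h)\le L(h_0)$, and $p^{-1/2}\le\sqrt{2s}/y$. This proves (1.2). ∎

*Proof of the Corollary.* Fix $h_0\in[1,2)$ with $L(h_0)\ge2$, and put $y=x^{1/s}$. Recall that
$$c(1+y)^{-1}e^{-y^2/2}\le P(|\zeta|\ge y)\le e^{-y^2/2}.$$
For $y\le h_0\sqrt n$, use (1.2) and $L(h)\ge h^2/2$. For $h_0\sqrt n<y\le2\sqrt n$, apply (1.2) at $h_0\sqrt n$. This gives the bound
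$$C^{sd}(1+\sqrt n)^{-1}e^{-2n}\le2C^{sd}(1+y)^{-1}e^{-y^2/2}.$$
For $y>2\sqrt n$ the probability is zero. ∎

*Proof of Theorem 2.* (i) We may assume $y>0$. Let $h=y/\sqrt n$ and $\psi'(\lambda)=h$. Choose $g\colon X\to\{-1,1\}$ with mean $b=b(\lambda)$, and let
$$f(u_1,\dots,u_s)=g(u_1)\cdots g(u_s).$$
Then $\int f\,d\mu_n^s=\mu_n(g)^s$.

By (2.1), the cumulant generating function of $g(\xi_1)-b$ is at most $\psi$, with equality at $\lambda$. Its derivative at $\lambda$ is therefore $h$. Tilt $S=\sqrt n\,\mu_n(g)$ by $e^{\lambda S}$. Under the tilted measure $S-nh=2(N-nq)$, where $N$ is binomial with parameters $n$ and $q\in[c,1-c]$. Thus
$$P(\mu_n(g)\ge y)=e^{-nL(h)}\,\tilde E\big[e^{-2\lambda(N-nq)}1_{\{N\ge nq\}}\big].$$
At least $c\sqrt n/(1+y)$ integers $j\le n$ satisfy
$$0\le j-nq\le1+\frac{\sqrt n}{1+y}.$$
Each has tilted probability at least $c/\sqrt n$, by Stirling's formula. For these integers $\lambda(j-nq)\le C$, by (2.2). Hence $P(\mu_n(g)\ge y)$ is at least the right-hand side of (1.4).

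(ii) Let $s\ge2$. Take a product kernel as in (i), and set it equal to zero on the diagonals. Since $\mu$ is non-atomic, its integral is almost surely $s!$ times the coefficient of $z^s$ in
$$e^{-z\sqrt n\,b}\prod_{i=1}^n\Big(1+\frac{zg(\xi_i)}{\sqrt n}\Big)=\exp\Big\{zG+\sum_{r\ge2}c_rz^r\Big\},$$
where $G=\mu_n(g)$ and $|c_r|\le1$. For $G\ge1$ the integral is thus at least $G^s-K_sG^{s-2}$, with some $K_s\ge1$ depending only on $s$. In particular, it is at least $y^s$ when $G\ge y'=(y^2+K_s)^{1/2}$.

For $n\ge n_0(s,h_0)$ we have $y'\le\frac12(h_0+2)\sqrt n$. Choose $g$ as in (i) for the level $y'$. By (2.2) and convexity,
$$nL(y'/\sqrt n)-nL(y/\sqrt n)\le Cy'(y'-y)\le CK_s.$$
Also $1+y'\le(1+\sqrt{K_s})(1+y)$. This proves (ii).

(iii) Let $f$ be the indicator of the points whose coordinates take $s/2$ distinct values, each exactly twice. Every term of $\int f\,d\mu_n^s$ containing a factor $\mu$ vanishes. So, almost surely,
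$$\int f\,d\mu_n^s=(s-1)!!\,\frac{n(n-1)\cdots(n-s/2+1)}{n^{s/2}}.$$
By Stirling's formula this exceeds $(s/e)^{s/2}$ for large $n$. At $y^2=s/e$ the left-hand side of (1.2) is then $1$, while $nL(y/\sqrt n)\ge s/(2e)$. ∎

*Proof of Theorem 3.* If $y^2<4s$, then (1.5) is trivial for large $C$. If $\sqrt n<2sy$, it follows from the Corollary, provided that $C\ge2$. In the remaining case put
$$m=\lfloor n/s\rfloor,\qquad p=y^2/s\ge4,\qquad \lambda=\sqrt{p/m}\le\sqrt2\,y/\sqrt n\le1/s.$$
Let $\nu$ and $\theta$ be as in Lemma 6. Put $\kappa_0=C^{1/p}\sqrt{p/e}$, with the constant of (2.8), and $e_k=(1+\theta)^k-1$. We claim that for bounded $g$ on $X^k$,
$$\|(\nu^{(1)}\times\dots\times\nu^{(k)})(g)\|_p\le\kappa_0^k\big(\|g\|_2+e_k\|g\|_p\big), \tag{3.3}$$
and that the norm $\|\cdot\|_*$ satisfies this bound with the additional factor $p^{-1/(2p)}$.

The case $k=1$ is (2.8). For the induction step put
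$$H(u)=\|(\nu^{(2)}\times\dots\times\nu^{(k)})(g(u,\cdot))\|_p.$$
Condition on $\nu^{(2)},\dots,\nu^{(k)}$, and apply (2.8) and Minkowski's integral inequality. This bounds the left-hand side of (3.3) by $\kappa_0(\|H\|_2+\theta\|H\|_p)$. By Lemma 1(c), the weak norm has the same bound with the additional factor. The induction hypothesis gives
$$\|H\|_2\le\kappa_0^{k-1}(\|g\|_2+e_{k-1}\|g\|_p),\qquad \|H\|_p\le\kappa_0^{k-1}(1+e_{k-1})\|g\|_p.$$
Since $e_{k-1}+\theta(1+e_{k-1})=e_k$, the claim follows.

Take $J=\{1,\dots,n\}$. Lemma 7 now gives, for $1\le k\le s$,
$$\|U_J(g)\|_*\le p^{-1/(2p)}(a\sqrt n)^k\big(\|g\|_2+e_s\|g\|_p\big),\qquad a=C^{d/p}\sqrt{\frac{np}{em}}\ge\frac y{\sqrt e}. \tag{3.4}$$
For $k=0$ an extra factor $2$ again suffices.

Expand $D_l^s=(\sum_{i\le l}\delta_{\xi_i}-l\mu)^s$. As $f$ vanishes on the diagonals, the terms with a repeated sample index may be dropped. In the other terms write $\delta_{\xi_i}=\pi_i+\mu$. We get a sum over the subsets of coordinates. For a subset of size $k\le l$, these coordinates carry the sum of the products $\pi_{i_1}\times\dots\times\pi_{i_k}$ over distinct indices not exceeding $l$. The other $j=s-k$ coordinates carry $\mu^j$. The coefficient of this term is $j!$ times the coefficient of $z^j$ in
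$$(1+z)^{l-k}e^{-lz}=\exp\Big\{-kz+(l-k)\sum_{r\ge2}\frac{(-1)^{r-1}z^r}r\Big\}.$$
The coefficients of this series are bounded in absolute value by those of
$$\Phi(z)=\exp\Big\{sz+n\sum_{r\ge2}\frac{z^r}r\Big\}.$$

Apply (3.4) to $f(\cdot,v)$ and integrate with respect to $\mu^j(dv)$. By Jensen's inequality and the bound $\|f\|_p\le\sigma^{2/p}$, the last factor in (3.4) has integral at most $\sigma+e_s\sigma^{2/p}$. Summing as in the proof of Theorem 1, now with $z=s/(a\sqrt n)$, we find
$$\|M_n(f)\|_*\le p^{-1/(2p)}a^s\big(\sigma+e_s\sigma^{2/p}\big)\Phi(z)^2. \tag{3.5}$$
Here $z\le\sqrt e/(2y^2)\le1/2$ and $nz^2\le es/p$. Hence $\log\Phi(z)\le sz+nz^2\le Cs/p$.

Next, $\theta=9p^{1/p}\lambda^{1-2/p}\le18\lambda^{1-2/p}$. The weighted inequality of arithmetic and geometric means gives
$$s\theta\le18+36s/p,\qquad \theta\sigma^{2/p}\le18(\lambda+2\sigma/p).$$
Since $e_s\le s\theta e^{s\theta}$, it follows that
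$$\sigma+e_s\sigma^{2/p}\le\sigma+Ce^{36s/p}\Big(s\lambda+\frac{s\sigma}p\Big)\le e^{Cs/p}\Big(\sigma+\frac{Csy}{\sqrt n}\Big).$$
Finally, $n/(ms)\le1+1/m$ and $p\le m$, so
$$(a/y)^{ps}=C^{sd}\Big(\frac n{ms}\Big)^{ps/2}e^{-y^2/2}\le C^{sd}e^{s/2}e^{-y^2/2}.$$
By (3.5) and Lemma 1(a), the probability in (1.5) is at most $C^{sd}\sqrt s\,y^{-1}e^{-y^2/2}$. This proves (1.5).

To deduce (1.6), take the constant $C$ of (1.5) and put
$$\beta=C(xn^{-s/2}\sigma^{-s-1})^{1/s},\qquad r=(1+2\beta)^{-1/2},\qquad y=r(x/\sigma)^{1/s}.$$
Then $r+\beta r^2=1-(1-r)^2/2\le1$, and
$$y^s\Big(\sigma+\frac{Csy}{\sqrt n}\Big)=xr^s(1+s\beta r)\le x(r+\beta r^2)^s\le x.$$
Now apply (1.5) and the bound $P(|\zeta|\ge y)\le e^{-y^2/2}$. ∎

## References

[ad] Adamczak, R. (2006) Moment inequalities for U-statistics, *Annals of Probability*, **34**, 2288–2314.

[ag] Arcones, M. A. and Giné, E. (1993) Limit theorems for U-processes, *Annals of Probability*, **21**, 1494–1542.

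[b] Bonami, A. (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Annales de l'Institut Fourier*, **20**, 335–402.

[br] Bahadur, R. R. and Ranga Rao, R. (1960) On deviations of the sample mean, *Annals of Mathematical Statistics*, **31**, 1015–1027.

[c] Cairoli, R. (1970) Une inégalité pour martingales à indices multiples et ses applications, *Séminaire de Probabilités IV*, 1–27.

[fht] Fedotov, A. A., Harremoës, P. and Topsøe, F. (2003) Refinements of Pinsker's inequality, *IEEE Transactions on Information Theory*, **49**, 1491–1498.

[glz] Giné, E., Latała, R. and Zinn, J. (2000) Exponential and moment inequalities for U-statistics, *High Dimensional Probability II*, 13–38.

[h] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, **58**, 13–30.

[jsz] Johnson, W. B., Schechtman, G. and Zinn, J. (1985) Best constants in moment inequalities for linear combinations of independent and exchangeable random variables, *Annals of Probability*, **13**, 234–253.

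[kw] Kwapień, S. (1987) Decoupling inequalities for polynomial chaos, *Annals of Probability*, **15**, 1062–1071.

[m1] Major, P. (1988) On the tail behaviour of the distribution function of multiple stochastic integrals, *Probability Theory and Related Fields*, **78**, 419–435.

[m2] Major, P. (2003) An estimate about multiple stochastic integrals with respect to a normalized empirical measure, arXiv:math/0310323.

[m3] Major, P. (2003) An estimate on the maximum of a nice class of stochastic integrals, arXiv:math/0310324.

[m4] Major, P. (2004) On a multivariate version of Bernstein's inequality, arXiv:math/0411287.

[mr] Major, P. and Rejtő, L. On the tail behavior of the distribution function of multiple stochastic integrals in separable metric spaces.

[my] Minsker, S. and Yao, S. (2026) Deviation inequalities for U-processes of growing order, with applications to half-space depth, arXiv:2608.12056.

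[t] Talagrand, M. (1995) The missing factor in Hoeffding's inequalities, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **31**, 689–702.
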